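# Phase transitions of spectral clustering in sparse latent space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how widely the communities of a sparse latent eigenmodel can be spread before spectral methods stop working. When the within-community variance $\tau^2$ is fixed, the degrees follow a power law, and the leading eigenvectors lose all correlation with the labels at a sharp threshold. For typical degree $n^\beta$, the threshold is $\tau^2=\min\{1/2,\sqrt\beta\}$ for the adjacency matrix and $\tau^2=1$ for the normalized Laplacian. We also find exact limiting risks for spectral clustering followed by edge counting, when the community mean is an eigenvector of the quadratic form. Below the threshold, the risk jumps from that of guessing to the Bayes risk at a critical separation. Above $\tau^2=1/2$, one latent coordinate unrelated to the labels can defeat the adjacency-based algorithm at every separation.

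## 1 Introduction

Latent space models differ from blockmodels in that members of a community need not be alike. Each node has its own position, and a community is a cloud of positions. It is natural to ask how large the clouds can be before algorithms designed for blockmodels break down.

We study this question in the latent eigenmodel of Hoff [10], in the form analyzed by Gao, Ma and Yuan [8]. Node $i$ has a label $s_i\in\{\pm1\}$, a degree parameter $\alpha_i=\bar\alpha+\omega_i$ and a position $z_i\sim N_d(s_i\mu,\tau^2I_d)$. The $\omega_i$ and $z_i$ are mutually independent. Given them, the entries $A_{ij}=A_{ji}$, $i<j$, of the adjacency matrix are independent, $A_{ii}=0$, and
$$
P_{ij}=\mathbb P(A_{ij}=1\mid \alpha,z)=S(\alpha_i+\alpha_j+z_i^\top Hz_j),\qquad S(x)=\frac1{1+e^{-x}}. \tag{1}
$$
The matrix $H$ is symmetric with $\|H\|=1$.

The algorithm of [8], SpecLoRe, clusters the normalized rows of a rank two approximation of $A$ and then refines the labels by counting edges. The guarantees in [8] concern a leave-one-out variant and require $\tau\lesssim1/\sqrt{\log n}$, so that each cloud shrinks to a point. The simulations there use $\tau$ as large as $0.75$. We keep $\tau$ fixed, and find that this changes the nature of the model. The expected degree of a node grows like $\exp(\tau^2\|Hz_i\|^2/2)$, so Gaussian positions produce a scale-free network.

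### 1.1 Main contributions

Our first result concerns eigenvectors. Let the typical degree be $n^{\beta+o(1)}$, and consider the matrices with entries $A_{ij}/(d_id_j)^\gamma$, where $d_i$ is the degree of node $i$. Theorem 3.1 gives the following critical variances.

| Matrix | $\gamma$ | Critical value $t_\gamma$ of $\tau^2$ |
|---|---|---|
| adjacency | $0$ | $\min\{1/2,\sqrt\beta\}$ |
| normalized Laplacian | $1/2$ | $1$ |
| fully normalized | $1$ | $\infty$ |

Below $t_\gamma$, the leading eigenvectors recover the posterior mean of the label given the true position, up to a degree factor. Above it, any fixed number of them concentrate on $o(n)$ nodes and are asymptotically orthogonal to the labels. The thresholds depend on neither $\mu$ nor $d$.

Our second result concerns SpecLoRe itself, without the leave-one-out device, under the eigenvector assumption of [8]. For $\tau^2<t_0$ there is a critical separation $m_c$ (Theorem 3.2). If $\|\mu\|>m_c$, one round of edge counting attains the Bayes risk of an oracle who sees the latent positions. If $\|\mu\|<m_c$ and the dominant eigendirection of $H$ is unique, the risk tends to $1/2$. When $\mu$ lies in a dominant eigendirection, $m_c=0$. Otherwise $m_c\to\infty$ as $\tau^2\uparrow1/2$.

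Theorem 3.3 follows the algorithm past $\tau^2=1/2$, for degrees at least $n^{3/4}$ and a single supercritical direction. It then splits the nodes along that direction whatever $\mu$ is. Replacing $A$ by the normalized Laplacian restores a finite critical separation for all $\tau^2<1$.

### 1.2 Relation to prior work

The closest work is [8], whose algorithm comes from [7]. Its regime $\tau\to0$ is disjoint from ours, and it allows somewhat lower degrees and unbounded $\omega_i$. Graphs built by thresholding inner products of a high-dimensional Gaussian mixture are studied in [12, 5].

Approximating a sampled matrix by an integral operator is a standard method [11, 21, 17, 19], and below the threshold we follow the argument of [11]. These results need bounded or square integrable kernels. Model (1) loses square integrability at $\tau^2=1/2$, and Theorem 3.3 analyzes the algorithm where the limiting operator is unbounded. For mixtures, [18] bounds the error of kernel spectral clustering in terms of the overlap of the components. We obtain the exact limit.

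It is known that geometric eigenvectors can displace informative ones [15, 1]. The most recent analysis we know of [2] treats bounded kernels on compact latent spaces. It recovers the communities from an eigenvector at a fixed depth in the spectrum. Above our thresholds, no eigenvector at a fixed depth is correlated with the labels.

Localization around hubs is familiar in power law graphs [4, 13], and it explains the term $\sqrt\beta$. The threshold $1/2$ has a different cause, namely dense connections among the outlying nodes. It persists at degree $n^{0.99}$, and it is reached while the limiting degree distribution still has finite variance. The normalization $\gamma=1$ was used for blockmodels in [9]. In latent distance models, heavy tails have been obtained by adding random effects [16]. Model (1) produces them with no such addition.

**Notation.** We write $\|\cdot\|$ for the Euclidean, $L^2$ and operator norms, and $\bar\Phi$ for the standard normal tail. Constants $c,C>0$ do not depend on $n$. Put
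$$
t=\tau^2,\qquad \rho=e^{2\bar\alpha},\qquad D=n\rho,\qquad L=\log(1/\rho),\qquad B_M=\{i:\|z_i\|\le M\}.
$$

## 2 Method

For $\gamma\in\{0,\frac12,1\}$, let $A_\gamma$ have entries $D^{2\gamma-1}A_{ij}/(d_id_j)^\gamma$. The scalar factor does not affect the algorithm.

**Initialization.** Let $\widehat P$ be the best rank two approximation of $A_\gamma$. For each nonzero row put $\widetilde P_i=\widehat P_i/\|\widehat P_i\|_1$. Among these normalized rows, find the pair $v,v'$ that minimizes
$$
\sum_i\|\widehat P_i\|_1\min\{\|\widetilde P_i-v\|_1,\ \|\widetilde P_i-v'\|_1\}. \tag{2}
$$
Assign each node to the nearer of $v$ and $v'$. Ties and zero rows are handled arbitrarily.

**Refinement.** Simultaneously reassign every node $i$ to the current class $J$ that maximizes $|J|^{-1}\sum_{j\in J}A_{ij}$. Do this $R$ times, where $R\ge1$ is fixed.

We call this procedure SpecLoRe$_\gamma$. It runs in polynomial time. By the triangle inequality, the best pair of rows is within a factor $2$ of the unrestricted minimum of (2). Hence SpecLoRe$_0$ is an instance of Algorithms 1 and 2 of [8].

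## 3 Theoretical results

### 3.1 Framework and assumptions

The labels are deterministic with $|\sum_is_i|\le\delta_nn$, where $1/n\le\delta_n\to0$. All limits hold along every such sequence of label vectors, and therefore uniformly over them. The loss is
$$
\ell(s,\hat s)=\min_{\pm}\frac1n\#\{i:\hat s_i\ne\pm s_i\}.
$$

**Assumption 3.1.** The parameters $d$, $\mu\neq0$, $\tau>0$ and $H$ are fixed, and $H$ is invertible. The $\omega_i$ are i.i.d. with a fixed law and $|\omega_i|\le\bar\omega$. Moreover $\rho\to0$, $D/\log n\to\infty$ and $\log D/\log n\to\beta\in[0,1]$.

This assumption is in force throughout. Invertibility only discards coordinates that have no effect on the graph.

**Assumption 3.2.** We have $H=\mathrm{diag}(h_1,\dots,h_d)$ and $\mu=me_1$, with $h_1>0$ and $m>0$.

Up to a rotation, this is the eigenvector assumption of [8]. It is not needed for Theorem 3.1.

Our benchmark is the Bayes risk of the latent mixture.

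**Proposition 3.1.** *Every estimator, even one given the $\alpha_i$ and $z_i$, satisfies $\sup_s\mathbb E\,\ell(s,\hat s)\ge\bar\Phi(\|\mu\|/\tau)-o(1)$.*

*Proof.* Draw the labels independently and uniformly. Given the latent variables and $A$, they remain independent. Any guess of $s_i$ is wrong with conditional probability at least $S(-2|\mu^\top z_i|/t)$, whose mean is $\bar\Phi(\|\mu\|/\tau)$. Apply Hoeffding's inequality to these probabilities, and then to the errors of $\hat s$ and $-\hat s$. This gives $\ell\ge\bar\Phi(\|\mu\|/\tau)-\epsilon$ outside an exponentially small event. Finally condition on $|\sum_is_i|\le1$, which has probability at least $1/(n+1)$. ∎

### 3.2 Degrees and eigenvectors

Write $\xi=(\omega,z)$, and let $\nu$ be its law under a uniform label. Define
$$
w(\xi,\xi')=e^{\omega+\omega'+z^\top Hz'},\qquad
g(\xi)=\int w(\xi,\cdot)\,d\nu=\mathbb E[e^{\omega_1}]\,e^{\omega}\cosh(z^\top H\mu)\,e^{t\|Hz\|^2/2}. \tag{3}
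$$
By (A.2) below, the empirical law of $d_i/D$ converges to the law of $g$. Since $\log g=t\|Hz\|^2/2+O(1+\|z\|)$,
$$
\nu(g>x)=x^{-1/\tau^4+o(1)}\qquad\text{as }x\to\infty.
$$

Let $(\hat\lambda_j,u_j)$ be the eigenvalues and orthonormal eigenvectors of $A_\gamma$, in decreasing order of $|\hat\lambda_j|$. The share of the label vector captured by the first $K$ of them is $O_K=n^{-1}\sum_{j\le K}(u_j^\top s)^2$.

**Theorem 3.1.** *Let $\gamma\in\{0,\frac12,1\}$, with $t_0=\min\{1/2,\sqrt\beta\}$, $t_{1/2}=1$ and $t_1=\infty$.*

*(a) If $\tau^2<t_\gamma$, then*
$$
\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb E\Big|O_K-c_\gamma\int\tanh^2(\mu^\top z/t)\,d\nu\Big|=0,
\qquad c_\gamma=\frac{(\mathbb Ee^{(1-\gamma)\omega_1})^2}{\mathbb Ee^{2(1-\gamma)\omega_1}}.
$$

*(b) If $\tau^2>t_\gamma$, then $\|u_j\|_1=o_P(\sqrt n)$ for every fixed $j$. In particular, $O_K\to0$ in probability for every fixed $K$.*

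Here $\tanh(\mu^\top z/t)$ is the posterior mean of the label given the position. In case (b), only $o_P(n)$ entries of $u_j$ exceed $n^{-1/2}$ in size, and they carry all but $o_P(1)$ of its squared norm.

### 3.3 A closely related eigenvalue problem

Under Assumption 3.2, both $\nu$ and (3) factor over the coordinates, which leads to a problem on the line. Let $\gamma\in\{0,\frac12\}$, $m\ge0$ and $0<th<\frac12+\gamma$. Let $G$ be the probability measure with density proportional to
$$
\exp\{-(t^{-1}+2\gamma th^2)x^2/2\}\,\frac{\cosh(mx/t)}{\cosh(hmx)^{2\gamma}}. \tag{4}
$$
The kernel $e^{hxx'}$ defines a positive semidefinite Hilbert–Schmidt operator on $L^2(G)$. Let $\Lambda_0\ge\Lambda_1\ge\cdots$ be its eigenvalues, with continuous unit eigenfunctions $\psi_j$. Put $\vartheta_\gamma(h,m)=\Lambda_1/\Lambda_0$.

**Lemma 3.1.** *(i) We have $\Lambda_0>\Lambda_1>\Lambda_2$. With suitable signs, $\psi_0$ is positive and even, and $r=\psi_1/\psi_0$ is an odd increasing bijection of $\mathbb R$.*

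*(ii) The function $m\mapsto\vartheta_\gamma(h,m)$ is continuous and strictly increasing, with limit $1$. Its initial values are*
$$
\vartheta_0(h,0)=\frac{2th}{1+\sqrt{1-4t^2h^2}},\qquad\vartheta_{1/2}(h,0)=th.
$$

*Proof.* (i) We use the argument of Gantmacher and Krein [6]. Jentzsch's theorem says that the norm of a compact self-adjoint operator with positive kernel is a simple eigenvalue with a positive eigenfunction. This gives $\Lambda_0>\Lambda_1$ and $\psi_0>0$.

The exterior square of the operator acts on functions on $\{x_1<x_2\}$, with kernel $\det(e^{hx_ix_j'})_{i,j\le2}>0$. So its top eigenvalue $\Lambda_0\Lambda_1$ is simple, and its eigenfunction $\psi_0(x_1)\psi_1(x_2)-\psi_0(x_2)\psi_1(x_1)$ may be taken positive. Thus $\Lambda_1>\Lambda_2$ and $r$ is strictly increasing. Simple eigenfunctions are even or odd, so $\psi_0$ is even and $r$ is odd.

The eigenvalue equations give
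$$
\frac{\Lambda_1}{\Lambda_0}\,r(x)=\frac{\int r(x')e^{hxx'}\psi_0(x')\,G(dx')}{\int e^{hxx'}\psi_0(x')\,G(dx')}.
$$
If $r(\infty)$ were finite, the right side would tend to $r(\infty)>0$ as $x\to\infty$. This would force $\Lambda_1=\Lambda_0$.

(ii) By Mehler's formula, the kernel $e^{hxx'-a(x^2+x'^2)}$ on $L^2(dx)$, with $0<h<2a$, has geometric eigenvalues whose ratio $\vartheta\in(0,1)$ solves $4\vartheta/(1+\vartheta^2)=h/a$. Taking $4a=t^{-1}+2\gamma th^2$ gives the initial values.

Transferred to $L^2(dx)$, the operator is continuously differentiable in $m$ in Hilbert–Schmidt norm. Let $V(x)$ be the derivative in $m$ of the logarithm of (4). First order perturbation of the two simple eigenvalues gives
$$
\partial_m\log\vartheta_\gamma=\int V(\psi_1^2-\psi_0^2)\,dG=\mathrm{Cov}_{\psi_0^2G}(V,r^2).
$$
For $m>0$ we have $mxV'(x)=F(mx/t)-2\gamma F(hmx)$, where $F(y)=y\tanh y+y^2\,\mathrm{sech}^2y$. For $y>0$,
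$$
F'(y)\cosh^2y=\sinh y\cosh y+3y-2y^2\tanh y\ge4y-2y^2+\tfrac23y^3>0.
$$
Since $h<1/t$, the even function $V$ is strictly increasing in $|x|$. So is $r^2$, and the covariance is positive.

Finally, the test function $\mathrm{sign}(x)\psi_0(x)$ gives $\Lambda_1\ge\Lambda_0-(\int\psi_0\,dG)^2\ge\Lambda_0-1$. As $m\to\infty$, the mass of $G$ leaves every bounded set. Hence $\Lambda_0\ge\iint e^{hxx'}dG\,dG\to\infty$, and $\vartheta_\gamma\to1$. ∎

For $t<\frac12+\gamma$, define the **critical separation** $m_c\ge0$ as the unique solution of
$$
\vartheta_\gamma(h_1,m_c)=\vartheta_\gamma(1,0). \tag{5}
$$
If $h_1=1$, then $m_c=0$. If $h_1<1$, then $m_c>0$, and $m_c\to\infty$ as $t\uparrow\frac12+\gamma$. Indeed, the right side of (5) tends to $1$, while $\vartheta_\gamma(h_1,m)$ has a limit below $1$ for each fixed $m$.

Say that a partition *follows* a set $E$ if one of its classes differs from $\{i:z_i\in E\}$ in $o_P(n)$ nodes. Lemma 3.1 will imply that the initialization follows a half-space $\{z_l>\theta\}$, where $z_l$ is the $l$th coordinate of $z$. We have no formula for $\theta$. The next lemma shows that edge counting moves it to zero in one step.

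**Lemma 3.2.** *Under Assumption 3.2, for any $\tau$, suppose that a partition follows $\{z_l>\theta_n\}$, where $\theta_n$ is random and bounded. The partition may depend on $A$. Then one round of refinement yields a partition that follows $\{z_l>0\}$.*

### 3.4 Limiting risks

**Theorem 3.2.** *Suppose that Assumption 3.2 holds, $\gamma\in\{0,\frac12\}$ and $\tau^2<t_\gamma$. Let $\hat s$ be the output of SpecLoRe$_\gamma$.*

*(a) If $m>m_c$, then $\ell(s,\hat s)\to\bar\Phi(m/\tau)$ in probability.*

*(b) If $m<m_c$ and $|h_l|=1$ for exactly one $l$, then $\ell(s,\hat s)\to1/2$ in probability.*

By Proposition 3.1, the algorithm in case (a) is minimax up to a factor $1+o(1)$. When $H=I_d$, this case covers every $\mu\ne0$.

Above the threshold, Theorem 3.1 alone does not determine the risk, because row normalization magnifies the small entries of the eigenvectors. The next theorem determines what those entries contain.

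**Theorem 3.3.** *Suppose that Assumption 3.2 holds, $\tau^2>1/2$, $D\ge n^{3/4}$ and $\delta_n=O(n^{-1/2})$. Suppose that $|h_l|=1$ and that $\tau^2|h_j|<1/2$ for all $j\ne l$. Then the output $\hat s$ of SpecLoRe$_0$ follows $\{z_l>0\}$. Consequently, for every $m>0$,*
$$
\ell(s,\hat s)\ \xrightarrow{\ P\ }\ \begin{cases}\bar\Phi(m/\tau),&l=1,\\ 1/2,&l\ne1.\end{cases}
$$

**Remark 3.1.** Take $H=\mathrm{diag}(1/2,\pm1)$, $\mu=(m,0)^\top$, $D=n^{0.8}$ and equal community sizes. The second coordinate is independent of the labels. For $\tau^2<1/2$, SpecLoRe$_0$ attains the Bayes risk once $m$ is large. For $1/2<\tau^2<1$, it is no better than guessing for any $m$, while SpecLoRe$_{1/2}$ still attains the Bayes risk once $m$ is large. So $\tau^2=1/2$ is a sharp threshold for the algorithm, and the failure is not caused by a lack of information.

## 4 Discussions

The dispersion of the communities determines how much degree normalization a spectral method needs. A high minimum degree cannot substitute for it, since the thresholds $1/2$ and $1$ persist for every $D=o(n)$ under Assumption 3.1.

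We have not treated the boundary cases $\tau^2=t_\gamma$ and $m=m_c$. Theorem 3.1 covers the whole localized phase, but Theorem 3.3 gives the risk of SpecLoRe in only part of it. In particular, we leave open the range $\sqrt\beta<\tau^2<1/2$ and the case of a repeated dominant eigenvalue, which occurs in the simulations of [8] at $\tau=0.75$. All our results are asymptotic.

## References

1. K. Avrachenkov, A. Bobu and M. Dreveton. Higher-order spectral clustering for geometric graphs. *J. Fourier Anal. Appl.* 27, 2021.
2. K. Avrachenkov, L. S. Sibemberg and A. Van Werde. Spectral graph clustering with inhomogeneous latent geometry. arXiv:2608.11321.
3. L. Breiman. On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* 10, 1965.
4. F. Chung, L. Lu and V. Vu. Spectra of random graphs with given expected degrees. *PNAS* 100, 2003.
5. M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304.
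6. F. R. Gantmacher and M. G. Krein. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems.* AMS Chelsea, 2002.
7. C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Community detection in degree-corrected block models. *Ann. Statist.* 46, 2018.
8. F. Gao, Z. Ma and H. Yuan. Community detection in sparse latent space models. arXiv:2008.01375 (the version cited here); *JMLR* 23(322), 2022.
9. L. Gulikers, M. Lelarge and L. Massoulié. A spectral method for community detection in moderately sparse degree-corrected stochastic block models. *Adv. Appl. Probab.* 49, 2017.
10. P. Hoff. Modeling homophily and stochastic equivalence in symmetric relational data. *NIPS* 20, 2008.
11. V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 2000.
12. S. Li and T. Schramm. Spectral clustering in the Gaussian mixture block model. arXiv:2305.00979.
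13. T. Martin, X. Zhang and M. E. J. Newman. Localization and centrality in networks. *Phys. Rev. E* 90, 2014.
14. H. Martini, K. J. Swanepoel and G. Weiß. The geometry of Minkowski spaces: a survey, Part I. *Expo. Math.* 19, 2001.
15. B. Nadler and M. Galun. Fundamental limitations of spectral clustering. *NIPS* 19, 2007.
16. R. Rastelli, N. Friel and A. E. Raftery. Properties of latent variable network models. *Network Science* 4, 2016.
17. L. Rosasco, M. Belkin and E. De Vito. On learning with integral operators. *JMLR* 11, 2010.
18. G. Schiebinger, M. J. Wainwright and B. Yu. The geometry of kernelized spectral clustering. *Ann. Statist.* 43, 2015.
19. M. Tang, D. L. Sussman and C. E. Priebe. Universally consistent vertex classification for latent positions graphs. *Ann. Statist.* 41, 2013.
20. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
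21. U. von Luxburg, M. Belkin and O. Bousquet. Consistency of spectral clustering. *Ann. Statist.* 36, 2008.

## A Proof of Theorem 3.1

### A.1 Preliminaries

Put $w_\rho=w/(1+\rho w)$ and $g_\rho(\xi)=\int w_\rho(\xi,\cdot)\,d\nu$. Then $P_{ij}=\rho w_\rho(\xi_i,\xi_j)$, and $w_\rho$ is within a factor $2$ of $\min\{\rho^{-1},w\}$. For $a\ge0$, the set $\{\xi':z^\top Hz'\ge a\|Hz\|\}$ has $\nu$-measure at least $\bar\Phi(a/\tau)/2$. Therefore
$$
w_\rho(\xi,\xi')\le C\min\{\rho^{-1},e^{\|Hz\|\|z'\|}\},\qquad
g_\rho(\xi)\ge c\min\{\rho^{-1},e^{a\|Hz\|}\}\,\bar\Phi(a/\tau). \tag{A.1}
$$
In particular $g_\rho\ge c$.

Given $\xi_i$, both $d_i$ and $\sum_{j\ne i}P_{ij}$ are sums of independent variables in $[0,1]$. Their mean is $(1+O(\delta_n))Dg_\rho(\xi_i)\gg\log n$. Chernoff's inequality and a union bound give, uniformly in $i$,
$$
d_i=(1+o_P(1))Dg_\rho(\xi_i),\qquad\sum_{j\ne i}P_{ij}=(1+o_P(1))Dg_\rho(\xi_i). \tag{A.2}
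$$
Given $\xi_j$, the number of neighbors of $j$ in $B_M$ is a sum of independent Bernoulli variables with mean at most $CDe^{M\|z_j\|}$. Its second moment is thus $O(D^2)$. So, for fixed $M$ and simultaneously for all $v\in\mathbb R^n$,
$$
\sum_{i\in B_M}|(Av)_i|\le\|A\mathbf 1_{B_M}\|\,\|v\|=O_P(D\sqrt n)\,\|v\|. \tag{A.3}
$$

We also use the matrix Bernstein inequality [20] in the following form. Suppose that a symmetric matrix has independent centered entries bounded by $b$, and that the variances in each row sum to at most $v$. Then its norm is $O_P(\sqrt{v\log n}+b\log n)$.

### A.2 Proof of part (a)

**Step 1: Convergence of kernels.** Let $k_\rho(\xi,\xi')=w_\rho(\xi,\xi')/(g_\rho(\xi)g_\rho(\xi'))^\gamma$, and define $k$ from $w$ and $g$ in the same way. We claim that $k_\rho\to k$ in $L^2(\nu\otimes\nu)$. Pointwise convergence is clear, so it suffices to dominate $k_\rho^2$. The density of $z$ is at most $Ce^{-\|z\|^2/(2t)+C\|z\|}$. By symmetry, assume that $\|z\|\le\|z'\|$.

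For $\gamma=0$, the bound $k_\rho^2\le Ce^{\|z\|^2+\|z'\|^2}$ suffices because $t<1/2$.

For $\theta\in[0,1]$, taking $a=\theta\|z'\|$ in (A.1) gives
$$
\frac{w_\rho(\xi,\xi')}{g_\rho(\xi)}\le C(1+\|z'\|)\exp\Big\{(1-\theta)\|z\|\|z'\|+\frac{\theta^2\|z'\|^2}{2t}\Big\}.
$$
The same holds with $\xi$ and $\xi'$ exchanged. Let $X=w_\rho^2/(g_\rho(\xi)g_\rho(\xi'))$. For $\gamma=1/2$, use $\theta=t<1$ in the display and $\theta=1$ in the exchanged version. This gives the integrable bound
$$
k_\rho^2=X\le C(1+\|z'\|)^2\exp\Big\{\frac{\|z\|^2+\|z'\|^2-(1-t)^2\|z'\|^2}{2t}\Big\}.
$$

For $\gamma=1$, write $w_\rho=e^u$. If $u\ge0$, then $u\le L$ and, by invertibility, $\|Hz'\|\ge c\sqrt u-C$. Apply (A.1) at $\xi'$, with $a$ a small multiple of $\sqrt u$. This yields $g_\rho(\xi')\ge cw_\rho^{2\epsilon}$ for some $\epsilon\in(0,1)$, and the same is trivial if $u<0$. Since $X\le Cw_\rho^2$, we get $k_\rho^2\le CX^{1-\epsilon}$. Bounding $X$ with $\theta=1$ in both factors now gives an integrable bound.

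**Step 2: Convergence of eigenvectors.** Let $A'_{ij}=A_{ij}/\{D(g_\rho(\xi_i)g_\rho(\xi_j))^\gamma\}$. By (A.2), $A_\gamma$ equals $A'$ multiplied on both sides by a diagonal matrix $I+o_P(1)$.

Condition on the $\xi_i$. The off-diagonal entries of $A'$ have means $k_\rho(\xi_i,\xi_j)/n$ and are bounded by $C/D$. The variances in row $i$ sum to at most $Cg_\rho(\xi_i)^{1-2\gamma}/D$. This is $O(1/D)$ for $\gamma\ge1/2$. For $\gamma=0$ it is at most $n^{t^2-\beta+o_P(1)}$, by (3) and $\max_i\|z_i\|^2\le(2t+o_P(1))\log n$. In all cases, Bernstein's inequality shows that $A'$ is within $o_P(1)$ of its conditional mean.

Let $T_\gamma$ be the operator with kernel $k$. Let $(\lambda_j,\phi_j)$ be its nonzero eigenpairs, ordered by modulus, and put $\bar\phi_j=n^{-1/2}(\phi_j(\xi_i))_i$. These vectors are asymptotically orthonormal, with largest entries $o_P(1)$. The off-diagonal part of $\mathbb E[A'\mid\xi]-\sum_{j\le J}\lambda_j\bar\phi_j\bar\phi_j^\top$ has expected squared Frobenius norm at most
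$$
4\Big\|k_\rho-\sum_{j\le J}\lambda_j\phi_j\otimes\phi_j\Big\|^2\longrightarrow4\sum_{j>J}\lambda_j^2.
$$
Let $J\to\infty$ and apply the Weyl and Davis–Kahan inequalities. Whenever $|\lambda_K|>|\lambda_{K+1}|$, the first $K$ eigenvalues converge as a multiset, and
$$
\Big\|\sum_{j\le K}u_ju_j^\top-\sum_{j\le K}\bar\phi_j\bar\phi_j^\top\Big\|=o_P(1). \tag{A.4}
$$

**Step 3: The overlap.** For such $K$, the law of large numbers gives $O_K\to\sum_{j\le K}\langle\phi_j,\tanh(\mu^\top z/t)\rangle^2$. By (3), $T_\gamma$ maps into the closed subspace of functions $e^{(1-\gamma)\omega}f(z)$. It is injective on this subspace, by uniqueness of Laplace transforms and invertibility of $H$. So the $\phi_j$ form an orthonormal basis of it.

The projection of $\tanh(\mu^\top z/t)$ onto the subspace has squared norm $c_\gamma\int\tanh^2(\mu^\top z/t)\,d\nu$. There are infinitely many admissible $K$, and $O_K$ is monotone in $K$. This proves (a). ∎

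### A.3 Proof of part (b) for the adjacency matrix

It suffices to show that $|\hat\lambda_K|\to\infty$ in probability for each fixed $K$. Indeed, (A.3) then gives $\sum_{i\in B_M}|u_{K,i}|=o_P(\sqrt n)$. The other entries contribute at most $|B_M^c|^{1/2}$, and we let $M\to\infty$. Fix a unit eigenvector $e$ of $H$ with $He=\pm e$.

**Case 1: $t>1/2$.** Let $a_j=a(8t)^j$ for $j\le K$, with $a$ large. Let $b_j$ and $b_j'$ be the normalized indicator vectors of the nodes within distance $1$ of $a_je$ and $a_jHe$, respectively. Each family is orthonormal. By the law of large numbers, $b_i^\top A_0b_j'$ converges to a number of the form
$$
\exp\{a_ia_j-(a_i^2+a_j^2)/(4t)+O(a_i+a_j)\}.
$$
As $a\to\infty$, this tends to infinity for $i=j$ and to zero for $i\ne j$. The smallest singular value of this $K\times K$ matrix is a lower bound for $|\hat\lambda_K|$.

**Case 2: $\sqrt\beta<t\le1/2$.** Choose $a\in(0,1)$ with $a^2t^2>\beta$. The unit ball around $a\sqrt{2t\log n}\,e$ contains $n^{1-a^2+o_P(1)}$ positions. Take the first $K$ of these nodes. Conditioning on this choice increases the density of each other $\xi_j$ by a factor at most $1+o(1)$. For chosen nodes $i,j$, possibly equal,
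$$
g(\xi_i)=n^{a^2t^2+o(1)},\qquad
\rho\int w(\xi_i,\cdot)w(\xi_j,\cdot)\,d\nu\le n^{\beta-1+4a^2t^2+o(1)}.
$$
The second quantity is smaller than the first by a power of $n$, since $\beta+3a^2t^2<1$.

As $g-g_\rho\le\rho\int w^2d\nu$, (A.2) shows that the chosen nodes have degrees $Dn^{a^2t^2+o_P(1)}$. By Markov's inequality, their numbers of common neighbors are of smaller order. Hence the Gram matrix of their $K$ rows of $A$ has smallest eigenvalue $Dn^{a^2t^2+o_P(1)}\gg D^2$. ∎

### A.4 Proof of part (b) for the normalized Laplacian

Let $t>1$.

**Step 1: The law of an edge.** Work in an eigenbasis of $H$, with eigenvalues $h_j$, and let $V=\{j:|h_j|=1\}$. For two nodes with given labels, put
$$
p_j=\tfrac12(z_j+\mathrm{sign}(h_j)z_j'),\qquad q_j=\tfrac12(z_j-\mathrm{sign}(h_j)z_j').
$$
These are independent Gaussians of variance $t/2$. With an independent standard logistic variable $\zeta$, an edge can be represented as the event $X+Y>L$, where
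$$
X=\|p_V\|^2,\qquad Y=\omega+\omega'+\zeta+\sum_{j\notin V}|h_j|p_j^2-\sum_j|h_j|q_j^2.
$$
Since $t>1$, we have $\mathbb Ee^{\theta Y}<\infty$ for some $\theta>1/t$.

We argue as in Breiman's lemma [3]. The scaled noncentral chi-squared tail $\bar F(x)=\mathbb P(X>x)$ satisfies $\bar F(L-y)/\bar F(L)\to e^{y/t}$. Iterating over unit steps bounds this ratio by $Ce^{\theta y_+}$. So for every event $E$ determined by $(q,Y)$,
$$
\mathbb P(\text{edge},E)\le C\bar F(L)\,\mathbb E[e^{\theta Y_+};E].
$$
Also $\mathbb P(\text{edge})\ge\bar F(L)\mathbb P(Y>0)$. Apply these bounds with $E=\{\|q\|>M\}$ and $E=\{Y>M\}$, and use $\bar F(L+M)/\bar F(L)\to e^{-M/t}$. It follows that $q$ and $X-L$ are tight conditionally on an edge.

Put $U(\xi)=\big|\|z_V\|-\sqrt L\big|$ and $Z=q_V^\top p_V/\|p_V\|$. We have $\|z_V\|=\|p_V+q_V\|$ and $\|z_V'\|=\|p_V-q_V\|$. Hence, given an edge, both $U(\xi)$ and $U(\xi')$ equal $|Z|+o_P(1)$.

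Take nonzero continuous functions $\chi_1,\dots,\chi_K:(0,\infty)\to[0,1]$ with disjoint compact supports, and let $f_j=\chi_j\circ U$. Then
$$
\mathbb E[(f_j(\xi)-f_j(\xi'))^2;\text{edge}]=o(\bar F(L)),\qquad
\mathbb E[f_j(\xi)^2;\text{edge}]\ge c\bar F(L). \tag{A.5}
$$
For the second bound, condition on $p_V$ with $X>L$. With probability bounded below, $q$ is bounded, $Y>0$, and $|Z|$ lies in a fixed compact interval on which $\chi_j>0$.

**Step 2: Many eigenvalues near one.** Fix $f=f_j$. By (A.5) and Markov's inequality,
$$
\sum_{i<i'}A_{ii'}(f(\xi_i)-f(\xi_{i'}))^2=o_P(n^2\bar F(L)).
$$
By (A.2), $\sum_id_if(\xi_i)^2=(1+o_P(1))\,n\sum_i\rho g_\rho(\xi_i)f(\xi_i)^2$. The last sum has independent terms in $[0,1]$ and mean at least $cn\bar F(L)\ge cD\to\infty$, so it concentrates.

The supports of the $f_j$ are disjoint. Thus the ratio of these two quadratic forms is $o_P(1)$ uniformly on their span. By the min-max principle, $A_{1/2}$ has $K$ eigenvalues $1-o_P(1)$, and so $|\hat\lambda_K|\to1$.

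**Step 3: Localization.** Let $u=u_K$ and $v_i=|u_i|/\sqrt{d_i}$. Then
$$
\sum_{i<j}A_{ij}(v_i-v_j)^2=1-|u|^\top A_{1/2}|u|\le1-|\hat\lambda_K|=o_P(1).
$$
Within $B_M$, all edge probabilities are of order $\rho$. By Bernstein's inequality, the combinatorial Laplacian of the induced graph has spectral gap at least $c_MD$ with probability tending to one. The degrees on $B_M$ are $O(D)$. So, with $\bar v$ the average of $v$ on $B_M$,
$$
\sum_{i\in B_M}(|u_i|-\bar v\sqrt{d_i})^2=o_P(1).
$$
This implies $\bar v^2\sum_{i\in B_M}d_i\le1+o_P(1)$. Therefore, for $M_0<M$,
$$
\sum_{i\in B_{M_0}}u_i^2\le\frac{\int_{\|z\|\le M_0}g\,d\nu}{\int_{\|z\|\le M}g\,d\nu}+o_P(1).
$$
By (3), $\int g\,d\nu=\infty$ when $t>1$. Letting $M\to\infty$ shows that the left side is $o_P(1)$ for each $M_0$. Cauchy–Schwarz on $B_{M_0}$ and on its complement gives $\|u\|_1=o_P(\sqrt n)$. ∎

## B Proofs of Lemma 3.2 and Theorem 3.2

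### B.1 Proof of Lemma 3.2

Let $E_\theta=\{j:z_{jl}>\theta\}$. For fixed $\theta$ and $M$, computing the mean and variance given $\xi_i$ shows that
$$
\frac1n\sum_{i\in B_M}\Big|\frac1D\sum_{j\in E_\theta}A_{ij}-\int_{z_l'>\theta}w(\xi_i,\xi')\,\nu(d\xi')\Big|=o_P(1).
$$
By (A.3), changing $E_\theta$ in any $\epsilon n$ nodes changes the left side by $O_P(\sqrt\epsilon)$. Using a finite grid of thresholds, we may therefore take $\theta=\theta_n$ and replace $E_\theta$ by the given class. The same holds for the complement.

Let $X$ have the law of $z_l$ under the product measure $\nu$. Multiply the difference of the two normalized edge counts of node $i$ by $1/\rho$. Up to an error that is $o_P(1)$ on average over $B_M$, the result is
$$
c(\xi_i)\Big\{\mathbb E_X[e^{h_lz_{il}X}\mid X>\theta_n]-\mathbb E_X[e^{h_lz_{il}X}\mid X\le\theta_n]\Big\},
$$
where $c(\cdot)$ is positive and continuous. By monotonicity of the exponential, this has the sign of $h_lz_{il}$ for every value of $\theta_n$. It is bounded away from zero when $i\in B_M$ and $|z_{il}|\ge1/M$. Now let $M\to\infty$. ∎

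### B.2 Proof of Theorem 3.2

**Step 1: The two leading eigenfunctions.** By (3), $T_\gamma$ is the tensor product of a rank one operator in $\omega$ and $d$ operators on the line. Absorb the factors of $g^{-2\gamma}$ into the measures. Up to constants, the first operator becomes that of Lemma 3.1 with parameters $(h_1,m)$. For $j\ge2$, the $j$th becomes that with parameters $(|h_j|,0)$, composed with a reflection if $h_j<0$.

By Lemma 3.1(ii) and (5), a unique coordinate $l$ has the largest eigenvalue ratio. In case (a) it is $l=1$, and in case (b) it is the coordinate $l\ne1$ with $|h_l|=1$. Lemma 3.1(i) now gives
$$
\lambda_1>|\lambda_2|>|\lambda_3|,\qquad\phi_1>0,\qquad\phi_2(\xi)=\phi_1(\xi)\,r(z_l),
$$
where $r$ is an increasing bijection of $\mathbb R$.

**Step 2: Reduction to a normed plane.** Define
$$
q_i=\sqrt n(\hat\lambda_1u_{1,i},\hat\lambda_2u_{2,i}),\qquad N_n(a,b)=n^{-1/2}\|au_1+bu_2\|_1,
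$$
$$
q(\xi)=(\lambda_1\phi_1(\xi),\lambda_2\phi_2(\xi)),\qquad N(a,b)=\|a\phi_1+b\phi_2\|_{L^1(\nu)}.
$$
The map $\widehat P_i\mapsto q_i$ extends to a linear isometry from the row space of $\widehat P$, with the $\ell^1$ norm, to $(\mathbb R^2,N_n)$. By (A.4), with suitable signs, $n^{-1}\sum_i\|q_i-q(\xi_i)\|^2\to0$ and $N_n\to N$ locally uniformly, in probability. So the objective (2), divided by $n$, converges locally uniformly in probability to
$$
\mathcal K(v,v')=\int\min\{N(q-N(q)v),\ N(q-N(q)v')\}\,d\nu.
$$

Let $\Gamma=\{(a,b):N(a,b)=1,\ a\ge0\}$. The map $z_l\mapsto q/N(q)$ is a homeomorphism from $\mathbb R$ onto the arc $\Gamma$ without its endpoints. Also $u_1\ge0$, by the Perron–Frobenius theorem. Hence the set of normalized rows converges to $\Gamma$ in Hausdorff distance.

It follows that the chosen pair is within $o_P(1)$ of the compact set $\mathcal S$ of minimizers of $\mathcal K$ on $\Gamma^2$. Every pair in $\mathcal S$ has $v\ne v'$, since a second distinct center strictly lowers the cost.

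**Step 3: The nearest center rule is a threshold rule.** If $(a,b)$ and $(a',b')$ are not parallel, then $a+br$ and $a'+b'r$ have opposite signs on a nonempty open set. So $N$ is strictly convex.

We need the monotonicity lemma for normed planes [14], and recall its proof. Let $p,v,v'$ be distinct points in this order on $\Gamma$, with $v'\ne-p$. The segments $[p,v']$ and $[0,v]$ meet at a point $y\neq0$. By strict convexity,
$$
N(p-v)+N(v')<N(p-y)+N(y-v)+N(v'-y)+N(y)=N(p-v')+N(v).
$$
Thus $N(p-v)<N(p-v')$. For $v'=-p$ this is immediate from strict convexity.

Now fix $(v,v')\in\mathcal S$, and orient $\Gamma$ so that $v$ comes first. The function $p\mapsto N(p-v)-N(p-v')$ is negative up to $v$, strictly increasing between $v$ and $v'$, and positive from $v'$ on. Its unique zero corresponds to a finite value $\theta(v,v')$ of $z_l$. This value is continuous, and hence bounded, on $\mathcal S$.

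By compactness, the function is bounded away from zero when $|z_l|\le M$ and $|z_l-\theta(v,v')|\ge1/M$. With Step 2, this shows that the initialization follows $\{z_l>\theta_n\}$ for some bounded $\theta_n$.

Applying Lemma 3.2 $R$ times shows that the output follows $\{z_l>0\}$. The law of large numbers gives the two limits. ∎

## C Proof of Theorem 3.3

Write $\xi=(y,x)$, where $x=z_l$ and $y$ collects $\omega$ and the other coordinates. All integrals are with respect to the product measure $\nu$ or its marginals. Let $T$ be the operator on $L^2(\nu)$ with kernel
$$
W(\xi,\xi')=S(-L+b(y,y')+h_lxx'),\qquad b(y,y')=\omega+\omega'+\sum_{j\ne l}h_jz_jz_j'.
$$
We take $h_l=1$. Changing the sign of $h_l$ composes $T$ with the measure preserving reflection $x\mapsto-x$. This leaves the singular values unchanged. It only replaces $\lambda f_\pm$ by $\lambda f_\mp$ in (C.5), which does not affect the resulting partition.

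Let $\lambda=\|T\|$, and let $\phi>0$ be the corresponding unit eigenfunction. It is even in $x$. Put $\sigma=\int\phi$ and $\kappa=1/(2t)<1$. Fix $\epsilon>0$ with $\kappa+3\epsilon<1$.

The set $\{\|y\|\le C,\ \sqrt L\le x\le\sqrt L+1\}$ has measure $\rho^{\kappa+o(1)}$, and $W\ge c$ on its square. Together with $W\le1$, this gives
$$
\lambda\ge\rho^{\kappa+o(1)},\qquad\sigma^2\ge\lambda,\qquad\phi\le1/\lambda. \tag{C.1}
$$

**Step 1: A gap below the second singular value.** Write $z=\sqrt L\,a$ and $z'=\sqrt L\,a'$. The product of $W^2$ and the two Gaussian mixture densities is at most $\exp\{-LJ+C\sqrt L(1+\|a\|+\|a'\|)\}$, where
$$
J(a,a')=2(1-a^\top Ha')_++\kappa(\|a\|^2+\|a'\|^2).
$$
With $p=(\|a\|^2+\|a'\|^2)/2$, we have $J\ge2(1-p)_++2\kappa p\ge2\kappa$. Equality holds only at $a=a'=\pm e_l$.

Let $\mathcal C_\pm=\{\xi:\|a\mp e_l\|\le\epsilon\}$ and $\mathcal C=\mathcal C_+^2\cup\mathcal C_-^2$. The function $J$ is continuous and grows quadratically. So the kernel $W\mathbf 1_{\mathcal C^c}$ has Hilbert–Schmidt norm at most $\rho^{\kappa+c}=o(\lambda)$. On $\mathcal C$ we have $a^\top Ha'\ge1-3\epsilon$, and hence $W\ge c\rho^{3\epsilon}$.

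The kernel $W'=W-c\rho^{3\epsilon}\mathbf 1_{\mathcal C}$ is nonnegative and differs from $W$ by rank two. For a unit function $f\ge0$, put $I=(\int_{\mathcal C_+}f)^2+(\int_{\mathcal C_-}f)^2$. Then
$$
\langle f,W'f\rangle\le\min\{\lambda-c\rho^{3\epsilon}I,\ I+o(\lambda)\}.
$$
Consider separately $I\ge\lambda/2$ and $I<\lambda/2$. We find that the norm of $W'$, and therefore the third singular value of $T$, is at most
$$
\lambda-\Delta,\qquad\text{where }\Delta=c\rho^{3\epsilon}\lambda/2\gg\rho. \tag{C.2}
$$

**Step 2: The eigenfunction at ordinary nodes.** Let $\Phi_p(x)$ be the $L^p$ norm of $y\mapsto\phi(y,x)$. We first show that, uniformly in $x$ and $n$,
$$
\Phi_2(x)\le C\Phi_1(x). \tag{C.3}
$$
Put $W_0(x,x')=S(xx'-L)$, so that $e^{-|b|}W_0\le W\le e^{|b|}W_0$. Since $2t|h_j|<1$ for $j\ne l$, we have $e^{|b|}\in L^{p'}$ for some $p'>2$. Let $p<2$ be the conjugate exponent. By symmetry, for each $y'$ we also have $b(y,y')\ge-2\bar\omega$ with probability at least $1/2$ over $y$.

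The eigenvalue equation and the inequalities of Hölder and Minkowski now give
$$
\lambda\Phi_2(x)\le C\int W_0(x,x')\Phi_p(x'),\qquad
\lambda\Phi_1(x)\ge c\int W_0(x,x')\Phi_1(x').
$$
The second bound implies $\lambda\Phi_1\ge c\rho\sigma$, so $Q=\sup_x\Phi_2(x)/\Phi_1(x)$ is finite by (C.1). By interpolation, $\Phi_p\le Q^\theta\Phi_1$ with $\theta=2-2/p<1$. The two bounds then give $Q\le CQ^\theta$, which proves (C.3).

By (C.3) and Cauchy–Schwarz, at least half of $\Phi_1(x')$ comes from a fixed bounded set of $y'$. Restricting the eigenvalue equation to this set and to $xx'\ge0$ gives
$$
\lambda\phi(\xi)\ge c_M\rho\sigma\qquad\text{for }\|z\|\le M. \tag{C.4}
$$

Next, for $|x|\le M$, Hölder's inequality, $\|\Phi_1\|\le1$ and (C.1) give
$$
\Phi_1(x)\le\frac{C\rho}\lambda\int e^{M|x'|}\Phi_1(x')\le\frac{C_M\rho}\lambda\,\sigma^{1-\epsilon}=o(\sigma).
$$
Let $T^-$ have kernel $W\mathbf 1\{xx'<0\}$. By (C.3) and the last display,
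$$
T^-\phi(y,x)\le C\rho\,\|e^{b(y,\cdot)}\|\int e^{-|xx'|}\Phi_1(x')
\le C\rho\sigma\,\|e^{b(y,\cdot)}\|\,\big(e^{-M|x|}+o(1)\big).
$$
As $M$ is arbitrary, $\|T^-\phi\|=o(\rho\sigma)$. The two halves $\phi_\pm=\phi\,\mathbf 1\{\pm x>0\}$ satisfy $|T\phi_\pm-\lambda\phi_\pm|=T^-\phi$ almost everywhere, so both are approximate eigenfunctions.

**Step 3: Transfer to the graph.** The assumption $\rho\ge n^{-1/4}$ gives $n^{-1/2}\le\rho^2$, which is both $o(\lambda\Delta)$ and $o(\rho\sigma)$.

We compare spectra through a Gram matrix, as in [17]. Let $W_i=W(\xi_i,\cdot)$ and $\Sigma_{ij}=\langle W_i,W_j\rangle/n$. For $i\ne j$, given $\xi_i$ and $\xi_j$, the variable $(A^2)_{ij}/n$ has mean $\langle W_i,W_j\rangle+O(\delta_n)$ and variance $O(1/n)$. For $i=j$ both quantities are at most $1$. Thus $\mathbb E\|n^{-2}A^2-\Sigma\|_F^2=O(1/n)$.

The matrix $\Sigma$ has the same nonzero eigenvalues as $n^{-1}\sum_iW_i\otimes W_i$. This average of independent operators is within $O_P(n^{-1/2})$ of $T^2$ in Hilbert–Schmidt norm. So the squared singular values of $A/n$ and $T$ differ by $o_P(\lambda\Delta)$. By (C.2), with probability tending to one, $\|A/n\|\le2\lambda$ and the third singular value of $A/n$ is at most $\lambda-\Delta/3$.

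Let $f_\pm=\sqrt{2/n}\,(\phi_\pm(\xi_i))_i$. These vectors have disjoint supports. By (C.1) and Chebyshev's inequality, $\|f_\pm\|=1+o_P(1)$ and $\|f_\pm\|_1=(1+o_P(1))\sigma\sqrt{n/2}$.

Given $\xi_i$, the average $n^{-1}\sum_jA_{ij}\phi_\pm(\xi_j)$ has mean $T\phi_\pm(\xi_i)+O(n^{-1/2})$ and variance $O(1/n)$. Step 2 therefore gives
$$
\|n^{-1}Af_\pm-\lambda f_\pm\|=o_P(\rho\sigma). \tag{C.5}
$$
Let $\Pi$ be the projection onto the span of $u_1,u_2$, and put $\hat f_\pm=\Pi f_\pm$. The gap and (C.5) yield
$$
\|\hat f_\pm-f_\pm\|=o_P(\rho\sigma/\Delta)=o_P(\sigma). \tag{C.6}
$$

**Step 4: The clustering step.** Up to scale, $\widehat P=A\Pi$. Let $F=(\hat f_+,\hat f_-)$, so that $F^\top F=I+o_P(1)$. Row $i$ of $A\Pi$ is $F(F^\top F)^{-1}q_i$, where $q_i=((A\hat f_+)_i,(A\hat f_-)_i)^\top$.

By (C.6), $\|\hat f_\pm-f_\pm\|_1=o_P(\|f_\pm\|_1)$. So, uniformly in $q\in\mathbb R^2$,
$$
\|F(F^\top F)^{-1}q\|_1=(1+o_P(1))\,\sigma\sqrt{n/2}\,\|q\|_1.
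$$
Hence (2) is the weighted two-median problem for the normalized $q_i$, in a norm that converges to the $\ell^1$ norm on $\mathbb R^2$.

Let $q_i^*=n\lambda(f_{+,i},f_{-,i})^\top$. This is a positive multiple of $(1,0)^\top$ or of $(0,1)^\top$, according to the sign of $z_{il}$. Each of the two groups has total weight $(1+o_P(1))n^{3/2}\lambda\sigma/\sqrt2$. By (C.5), (C.6) and $\|A\|\le2n\lambda$,
$$
\sum_i\|q_i-q_i^*\|_1=o_P(n^{3/2}\lambda\sigma).
$$
So the centers $(1,0)$ and $(0,1)$ have a cost that is a vanishing fraction of the total weight. Any pair of centers within a constant factor of the optimum must therefore converge to these two points.

The weights are concentrated on $o(n)$ nodes, so ordinary nodes need a finer bound. Using (A.3) in place of the bound on $\|A\|$, we get
$$
\sum_{i\in B_M}\|q_i-q_i^*\|_1\le O_P(D\sqrt n)\,o_P(\sigma)+n^{3/2}o_P(\rho\sigma)=o_P(n^{3/2}\rho\sigma).
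$$
By (C.4), $\|q_i^*\|_1\ge c_M\sqrt n\,\rho\sigma$ for every $i\in B_M$. Thus $\|q_i-q_i^*\|_1=o(\|q_i^*\|_1)$ for all but $o_P(n)$ nodes of $B_M$, and these nodes are assigned according to the sign of $z_{il}$.

Letting $M\to\infty$ shows that the initialization follows $\{z_l>0\}$. By Lemma 3.2, so does the output. ∎
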